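# Lower bounds for active set Newton methods with sign restricted steps in bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accurate active set Newton algorithm of Sun, He, Wang and Zhou moves a variable that is estimated to be active only in the direction of its own negative partial derivative. We bound the number of iterations that this restriction costs when the iterates stay in the initial level set and the steps are otherwise arbitrary, even chosen with knowledge of the solution. For a smooth strictly convex objective in $n$ variables, $n$ suitably chosen steps suffice. For odd $n\ge3$ there is a quadratic on the unit cube, with one negative eigenvalue and a single KKT point, on which $2^{(n-1)/2}$ steps are necessary. For an ill-conditioned strictly convex quadratic with $n$ degenerate bounds, there is an open set of starting points, accumulating at the solution, from which $n-1$ steps leave the error almost unchanged. We also disprove the superlinear convergence theorem stated for the algorithm. It fails at every degenerate solution which satisfies its hypotheses and at which the Hessian block coupling the free and the degenerate variables has full column rank.

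*Keywords:* active set, bound constraints, Newton method, lower bound, strict complementarity

*MSC 2020:* 90C30, 90C20, 90C60

## 1. Introduction

The subject of this paper is the bound constrained problem

$$\min f(x),\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1.1}$$

where $f$ is continuously differentiable and $l<u$.

Many Newton methods for (1.1) split the variables into two groups. The variables believed to be free receive a Newton step, and the others are treated one component at a time. Examples are the methods of Bertsekas [2], Ni and Yuan [12], and Facchinei, Júdice and Soares [6].

Sun, He, Wang and Zhou [16] combined this splitting with the accurate identification technique of Facchinei, Fischer and Kanzow [5]. Their algorithm, AASN, subdivides the estimated active set according to the signs of the gradient, so that

$$(x_i^{k+1}-x_i^k)\,\nabla f_i(x^k)\le0 \tag{1.2}$$

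for every estimated active index $i$. Their aims are to change many bounds in one iteration and to converge superlinearly without strict complementarity. We ask how far these aims can be met under (1.2) if everything else in the algorithm may be improved at will.

The classical lower bounds do not answer this question. The chain examples of Nesterov [11] and Carmon et al. [3] keep a variable at rest while its partial derivative vanishes, whereas (1.2) leaves such a variable free. The growth of iteration counts studied in [13] concerns particular active set strategies. Fearnley et al. [7] proved that finding a KKT point of a box constrained quadratic program is CLS-complete. That result concerns the cost of computing steps, which we disregard.

The closest earlier results are geometric. Jarre [8] showed that polygonal descent paths for Nesterov's Chebyshev–Rosenbrock function, an unconstrained quartic, need exponentially many segments. Disser and Mosis [4] obtained an exponential bound for the active set method on the cube under every pivot rule, with polynomials of degree linear in $n$. Bach et al. [1] reduced the degree to two, with a concave minimization objective on a specially constructed polytope. These two papers treat single changes of the working set. For paths along the edges of the cube, exponential bounds with quadratic objectives also follow from the theory of local search [15].

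We consider all sequences that obey (1.2) on the estimated active set and stay in the initial level set. They may cross the interior, change any number of bounds at once, and jump over regions where $f$ is large. Our results are the following.

1. If $f$ is strictly convex, some such sequence reaches the solution in $n$ steps (Theorem 4.1). For a quadratic on the cube with one negative eigenvalue and one KKT point, all of them can need $2^{(n-1)/2}$ steps, for odd $n\ge 3$ (Theorem 4.4). This lower bound needs only a weak consequence of (1.2).
2. The number $n$ is sharp even arbitrarily close to a degenerate solution whose active set is already identified. For a suitable strictly convex quadratic and an open set of starting points, $n-1$ steps achieve almost nothing (Theorem 5.2).
3. The superlinear convergence result [16, Theorem 5.2] is false. Under a rank condition on the Hessian, it fails at every degenerate solution covered by its hypotheses (Theorem 5.3).

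To our knowledge, the two lower bounds are the first for this class of sequences. Our upper bounds assert the existence of short sequences and are not algorithms.

Section 2 contains the definitions, and Section 3 describes AASN and the class of sequences. The global bounds are proved in Section 4 and the local ones in Section 5. Two examples follow in Section 6.

As in [16], superscripts count iterations, $\nabla f_i$ is the $i$th partial derivative, and $\|\cdot\|$ is the Euclidean norm. For index sets $I,J$, the symbols $x_I$ and $H_{IJ}$ denote a subvector and a submatrix.

## 2. Problem formulation and preliminaries

Define the projected gradient $\Phi(x)$ by

$$\Phi_i(x)=\begin{cases}\min\{\nabla f_i(x),0\}&\text{if }x_i=l_i,\\ \nabla f_i(x)&\text{if }l_i<x_i<u_i,\\ \max\{\nabla f_i(x),0\}&\text{if }x_i=u_i.\end{cases}$$

A point $\bar x\in\Omega$ is a KKT point if $\Phi(\bar x)=0$. Its indices then form three sets:

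- the free set $\bar F$, where $l_i<\bar x_i<u_i$;
- the strongly active set $\bar S$, where $\nabla f_i(\bar x)\ne0$;
- the degenerate set $\bar D$, where $\bar x_i$ is at a bound and $\nabla f_i(\bar x)=0$.

Strict complementarity means $\bar D=\emptyset$. The local analysis in [16] uses the following smoothness and strong second order condition.

**Assumption 1.** The Hessian of $f$ is Lipschitz continuous near the KKT point $\bar x$, and $z^\top\nabla^2f(\bar x)z>0$ for every $z\neq0$ with $z_{\bar S}=0$.

## 3. Framework of the sign restricted methods

### 3.1. The algorithm AASN

Fix $0<\varsigma<\frac13\min_i(u_i-l_i)$ and $0<\sigma<\frac12$. With the multiplier estimates of [16, Algorithm 3.2], the KKT residual used there has norm $\|\Phi(x)\|$. The estimated active set is therefore

$$A(x)=\big\{i:\ \min\{x_i-l_i,\,u_i-x_i\}\le\min\{\|\Phi(x)\|^{1/2},\,\varsigma\}\big\}. \tag{3.1}$$

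Let $F$ be its complement. For $i\in A(x)$, the component $d_i$ of the search direction is defined by letting $x_i+d_i$ be the projection of $x_i-\nabla f_i(x)$ onto $[l_i,u_i]$. The vector $d_F$ solves

$$\min\ \nabla f_F(x)^\top d_F+\tfrac12d_F^\top Bd_F\quad\text{s.t.}\quad l_F\le x_F+d_F\le u_F, \tag{3.2}$$

where $B=\nabla^2f(x)_{FF}$, modified if it is not positive definite. The next iterate is $x+\alpha d$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$f(x+\alpha d)\le f(x)+\sigma\alpha\nabla f(x)^\top d. \tag{3.3}$$

### 3.2. Sign restricted sequences

**Definition 3.1.** A sequence $x^0,x^1,\dots$ in $\Omega$ is *sign restricted* if, for all $k$, $f(x^k)\le f(x^0)$ and (1.2) holds for every $i\in A(x^k)$.

AASN generates such a sequence. It continues to do so if each active variable is given its own nonnegative step length, if (3.2) is replaced by any other update of the free variables, or if the line search is nonmonotone, as long as the iterates stay in the level set. Gradient projection with arbitrary nonnegative diagonal scalings is included under the same condition.

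**Lemma 3.2.** *Every sign restricted sequence satisfies*

$$x_i^k-l_i\le\varsigma\ \text{ and }\ \nabla f_i(x^k)\ge\Gamma\quad\Longrightarrow\quad x_i^{k+1}\le x_i^k \tag{3.4}$$

*for all $i,k$ and every $\Gamma\ge\varsigma^2$.*

*Proof.* If $x_i^k=l_i$, then $i\in A(x^k)$. Otherwise $\|\Phi(x^k)\|\ge\nabla f_i(x^k)\ge\varsigma^2$, and again $i\in A(x^k)$. Now apply (1.2). □

Condition (3.4) says only that a variable which is near a bound, and is pressed firmly against it, does not move away. For suitable $\varsigma$ and $\Gamma$ it also holds for the method of [2]. It holds as well for any method that moves toward the bound every variable with $x_i-l_i\le a\nabla f_i(x)$, where $a>0$ is fixed.

## 4. Global complexity analysis

For an unconstrained strictly convex quadratic, it is classical that the gradient method terminates in $n$ steps if the step lengths are the reciprocal eigenvalues. With a separate step length for each variable, the same count holds for every strictly convex function on a box.

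**Theorem 4.1.** *Let $f$ be strictly convex on $\Omega$, let $\bar x$ solve (1.1), and let $x^0\in\Omega$. There are $N\le n$, points $x^1,\dots,x^N=\bar x$ in $\Omega$, and nonnegative diagonal matrices $\Theta^k$ such that*

$$x^{k+1}=x^k-\Theta^k\nabla f(x^k)$$

*and $f$ decreases along each segment $[x^k,x^{k+1}]$. If $f$ is quadratic, every step satisfies (3.3) with $\alpha=1$.*

*Proof.* Call $z\in\Omega$ *aligned* if $(z_i-x_i^0)\nabla f_i(z)\le0$ for all $i$, and put $J(z)=\{i:z_i\ne x_i^0\}$. The KKT conditions show that $\bar x$ is aligned. It suffices to show that each aligned $z\ne x^0$ is reached, by a step of the required kind, from an aligned $y$ with $J(y)\subsetneq J(z)$.

Freeze the variables outside $J(z)$. After translations and reflections, the remaining variables satisfy $x^0=0$, $z>0$ and $\nabla f(z)\le0$. For $\tau\ge0$ let

$$y(\tau)=\operatorname*{argmin}_{0\le y\le z}\Big\{f(y)+\tau\sum_i y_i\Big\}.$$

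This minimizer is unique and hence continuous in $\tau$. We have $y(0)=z$, and $y(\tau)=0$ for large $\tau$. Let $\tau_0>0$ be the first value at which a component vanishes.

For $\tau<\tau_0$ no lower bound is active, so $\nabla f_i(y(\tau))\le-\tau$ for all $i\in J(z)$. By continuity, $y=y(\tau_0)$ satisfies

$$\nabla f_i(y)<0\qquad\text{for all }i\in J(z). \tag{4.1}$$

Thus $y$ is aligned, $J(y)\subsetneq J(z)$, and $z-y=-\Theta\nabla f(y)$ with a diagonal $\Theta\ge0$. Since $\nabla f(z)^\top(z-y)\le0$, strict convexity makes $f$ decrease along $[y,z]$. For a quadratic,

$$f(z)-f(y)=\tfrac12(\nabla f(y)+\nabla f(z))^\top(z-y)\le\tfrac12\nabla f(y)^\top(z-y).\qquad\square$$

We now show that one negative eigenvalue changes the answer. The construction uses a valley that folds repeatedly, as in Nesterov's example [8] and in long parametric pivoting paths [10]. Each fold is represented by a complementary pair of variables. The weights make all negative squares but one cancel. The use of a single concave square against a polyhedron goes back to [14] and also underlies [1].

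Let $m\ge1$, $n=2m+1$, $\varsigma>0$ and $\Gamma\ge1$. The variables are

$$0\le t\le1,\qquad 0\le v_i,w_i\le6^i\quad(i=1,\dots,m).$$

Put $s_0=t$ and

$$s_i=v_i+w_i,\qquad y_i=v_i-w_i,\qquad r_i=y_i-3s_{i-1}+1,\qquad\omega_i=13^{m-i},$$

with $\omega_{m+1}=r_{m+1}=0$. For $M=\lceil\Gamma\max\{10^4,20/\varsigma\}\rceil$ define

$$f(x)=t+M\sum_{i=1}^m\omega_i\,(r_i^2+v_iw_i). \tag{4.2}$$

The starting point $x^0$ has $t=1$, $v_i=(3^i+1)/2$ and $w_i=0$. All $r_i$ vanish there, so $f(x^0)=1$. The derivatives are $\partial f/\partial t=1-6M\omega_1r_1$ and

$$\begin{aligned}\partial f/\partial v_i&=M\omega_i(w_i+2r_i)-6M\omega_{i+1}r_{i+1},\\ \partial f/\partial w_i&=M\omega_i(v_i-2r_i)-6M\omega_{i+1}r_{i+1}.\end{aligned} \tag{4.3}$$

**Lemma 4.2.** *The Hessian of (4.2) has one negative and $n-1$ positive eigenvalues. There is exactly one KKT point $\bar x$ in the box. It has $t=0$ and $f(\bar x)=0$, and it satisfies strict complementarity and Assumption 1.*

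*Proof.* We use the identities

$$4v_iw_i=s_i^2-y_i^2,\qquad 4(y-3s)^2-y^2=3(y-4s)^2-12s^2.$$

They show that the quadratic part of $4f/M$ is

$$\sum_{i=1}^m3\omega_i(y_i-4s_{i-1})^2+\sum_{i=1}^m(\omega_i-12\omega_{i+1})s_i^2-12\omega_1t^2.$$

The $n$ linear forms being squared are independent, and $\omega_i>12\omega_{i+1}$. This gives the inertia, and shows that the Hessian is positive definite on the subspace $t=0$.

Consider a KKT point, and suppose $r_{i+1}=0$, as is the case for $i=m$. If $r_i>0$, then (4.3) forces first $v_i=0$ and then $w_i=6^i$, which gives $r_i<0$. If $r_i<0$, it forces first $w_i=0$ and then $v_i=6^i$. Since $3s_{i-1}\le6^i$, this gives $r_i>0$. Hence $r_i=0$, and (4.3) then forces $v_iw_i=0$. By backward induction these equations hold for all $i$. Consequently $\partial f/\partial t=1$ and $t=0$.

These equations determine the point: $y_1=-1$ and $y_{i+1}=3|y_i|-1$, so $0<|y_i|<6^i$. Since a minimizer exists, it is this point. The vanishing member of pair $i$ has derivative $M\omega_i|y_i|>0$, which gives strict complementarity. Assumption 1 holds because $t$ is strongly active. □

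Let $\Lambda$ be the set of feasible points with $f(x)\le\Gamma$. All terms of (4.2) are nonnegative, so on $\Lambda$ we have

$$|r_i|\le0.01,\qquad v_iw_i\le\min\{10^{-4},\varsigma/20\}. \tag{4.4}$$

For $x\in\Lambda$, say that pair $i$ has *state* $+$ if $v_i>1/20$, state $-$ if $w_i>1/20$, and state $0$ otherwise. By (4.4), the first two cases exclude each other.

**Lemma 4.3.** *Let $x,x'\in\Lambda$.*

1. *If pair $i$ has state $0$ at $x$, then the subsequent pairs, as far as they exist, have states $-,+,\dots,+$.*
2. *If $t=0$ at $x$, the states are $-,+,\dots,+$. If pair $1$ does not have state $-$, then $t>0.3$.*
3. *Suppose that the step from $x$ to $x'$ satisfies (3.4) for all indices, or that its midpoint belongs to $\Lambda$. Then no pair has state $+$ at one of the two points and state $-$ at the other.*

*Proof.* If $s_i\le0.1$, then

$$y_{i+1}=3s_i-1+r_{i+1}\le-0.69.$$

Thus pair $i+1$ has state $-$ and $s_{i+1}\ge0.69$. Whenever $s_j\ge0.69$, we have $y_{j+1}\ge1.06$, so pair $j+1$ has state $+$ and $s_{j+1}\ge0.69$. This proves part 1 and, with $i=0$, the first claim of part 2. If pair 1 does not have state $-$, then $y_1\ge-0.05$ and $3t=y_1+1-r_1\ge0.94$.

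For part 3, let pair $i$ have state $+$ at $x$. By (4.4), $w_i\le\min\{\varsigma,1/500\}$. By (4.3) and $6\omega_{i+1}\le\omega_i$,

$$\partial f/\partial w_i\ge M\omega_i(0.05-0.03)\ge\Gamma.$$

Under (3.4) we obtain $w_i'\le w_i$, so the state at $x'$ is not $-$. If the state at $x'$ is $-$, the product $v_iw_i$ exceeds $1/1600$ at the midpoint, which therefore lies outside $\Lambda$. The case of state $-$ at $x$ is the same with $v_i$ and $w_i$ exchanged. □

**Theorem 4.4.** *Fix $0<\varsigma<\frac13$ and $\Gamma\ge1$. For every $n=2m+1\ge3$ there are a quadratic $f$ on $\Omega=[0,1]^n$, with integer coefficients of $O(n)$ bits, and a point $x^0\in\Omega$ with the following properties.*

*The Hessian has exactly one negative eigenvalue. There is a single KKT point $\bar x$, and it satisfies strict complementarity and Assumption 1. Moreover, $f(x^0)=1$ and $f(\bar x)=0$.*

*Let $x^0,\dots,x^K\in\Omega$ satisfy $f(x^k)\le\Gamma$. Suppose that each step either obeys (3.4) for all indices or has $f\le\Gamma$ at its midpoint. Then*

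- *$x^K$ does not lie on the smallest face of $\Omega$ containing $\bar x$ if $K<2^m$;*
- *$f(x^K)>0.3$ if $K\le2^{m-1}$.*

*In particular, these conclusions hold for every sign restricted sequence starting at $x^0$.*

*Proof.* Take (4.2) and rescale $v_i,w_i$ to $[0,1]$. This decreases the coordinates and increases the positive partial derivatives. Hence (3.4) in the rescaled variables implies (3.4) in the original ones, and we may argue in the latter. The properties of $f$ follow from Lemma 4.2, and the case $K=0$ is clear.

Say that a word $\pi\in\{+,-\}^m$ *agrees* with $x\in\Lambda$ if it matches every nonzero state of $x$. Let $\beta_i\in\{0,1\}$ be the parity of the number of minus signs in $\pi_1,\dots,\pi_i$. The rank of $\pi$ in the reflected Gray code is

$$R(\pi)=\sum_{i=1}^m2^{m-i}\beta_i.$$

By Lemma 4.3(1), a point has at most one pair in state $0$. Two distinct words that agree with the same point therefore differ in one position $i$, which is followed by $-,+,\dots,+$. Their digits $\beta_1,\dots,\beta_{i-1}$ coincide, and their remaining digits are $0,1,\dots,1$ and $1,0,\dots,0$. So their ranks differ by one.

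By Lemma 4.3(3), for $k=1,\dots,K$ there is a word $\pi^k$ that agrees with both $x^{k-1}$ and $x^k$. All states at $x^0$ are $+$, so $R(\pi^1)=0$. Since $\pi^k$ and $\pi^{k+1}$ both agree with $x^k$, we obtain

$$R(\pi^K)\le K-1.$$

If $t=0$ at $x^K$, then $\pi^K=(-,+,\dots,+)$, whose rank is $2^m-1$. This requires $K\ge2^m$. If $K\le2^{m-1}$, the leading digit of $R(\pi^K)$ is zero, so $\pi^K_1=+$. Lemma 4.3(2) then gives $f(x^K)\ge t>0.3$. The last assertion follows from Lemma 3.2. □

The midpoint alternative covers every method whose objective decreases along each step, whatever its directions. This includes the active set method of [4], [1]. The theorem concerns the objective gap and the optimal face, and makes no claim about reaching a small KKT residual.

The next result shows that the order $2^{\Theta(n)}$ is correct for quadratics. It also shows that the positive radius in (3.1) is essential to the lower bound.

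**Proposition 4.5.** *Let $x^0\in\Omega$.*

1. *If $f$ is quadratic, some sign restricted sequence reaches a KKT point in fewer than $4^n$ steps.*
2. *If (1.2) is imposed only on variables lying exactly on a bound, then for any $f$ some feasible sequence with nonincreasing objective values reaches a KKT point in at most $n+1$ steps.*

*Proof.* 1. Let $x^{k+1}$ minimize $f$ globally over the box of feasible points satisfying (1.2) for every $i$. The objective strictly decreases unless $x^k$ is a KKT point. By induction, for each $i$ we have either $\nabla f_i(x^k)=0$ or $x_i^k\in\{l_i,u_i,x_i^0\}$. Indeed, the endpoints of the $i$th side of the next box then belong to this set.

Label each index by one of these four alternatives. Two iterates $x,x'$ with the same labels satisfy

$$f(x)-f(x')=\tfrac12(\nabla f(x)+\nabla f(x'))^\top(x-x')=0.$$

Hence there are at most $4^n$ iterates.

2. Initially let $I$ be the set of indices at a bound. We maintain the following property: each index outside $I$ is either strictly between its bounds or violates its KKT condition. Every point of the face $\Omega_I=\{x\in\Omega:x_I=x_I^0\}$ is then allowed by the sign condition.

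Let $z$ minimize $f$ on $\Omega_I$, taking the current point if it is a minimizer. If $z$ is a KKT point, move to it and stop. Otherwise some $j\in I$ violates its KKT condition at $z$. If $z$ is not the current point, move to a point in the relative interior of $\Omega_I$ so close to $z$ that $f$ decreases and $j$ is still violated. In either case delete $j$ from $I$. The property is preserved, and there are at most $n$ deletions. □

## 5. The local convergence analysis

We first show that the count in Theorem 4.1 cannot be reduced even when every bound is known to be active. Define a basis $a_0,\dots,a_{n-1}$ of $\mathbb R^n$ by

$$(a_j)_i=(-1)^{i-1}i^{\,j},\qquad i=1,\dots,n.$$

The following lemma is a stable form of the classical sign change argument for Chebyshev systems [9].

**Lemma 5.1.** *There is $\beta>0$, depending only on $n$, with the following property. Let $p,s\ge0$ be integers with $q=p+2s+1\le n-1$. Let $g=\sum_jc_ja_j$, where $c_0\ge\frac12$ and $|c_j|\le\beta$ for $j>p$. If $d_ig_i\le0$ for all but at most $s$ indices, then*

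$$\max_{1\le j\le q}|a_j^\top d|\ge\beta\|d\|.$$

*Proof.* Otherwise there are counterexamples with $\beta\to0$. We may assume that they share $p$, $s$ and the exceptional index set $E$. Normalize $d$ and the coefficient vector $c$, whose norm is at least $\frac12$, and pass to a limit. We obtain $d\ne0$ and a nonzero polynomial $P$ of degree at most $p$ such that

$$a_j^\top d=0\quad(1\le j\le q),\qquad(-1)^{i-1}d_iP(i)\le0\quad(i\notin E).$$

The polynomial $Q(\xi)=\xi P(\xi)\prod_{e\in E}(\xi-e)^2$ has degree at most $q$ and no constant term. Therefore

$$\sum_{i=1}^n(-1)^{i-1}d_iQ(i)=0.$$

Every term is nonpositive, so $d$ is supported on the positive roots of $Q$. There are fewer than $q$ of these. The equations $a_j^\top d=0$, $1\le j\le q$, form a Vandermonde system on this support and force $d=0$, a contradiction. □

**Theorem 5.2.** *Let $n\ge2$ and $0<\delta<1$. There are a positive definite matrix $H$ and a nonempty open cone $\mathcal C$ of positive vectors such that the following holds for $f(x)=\frac12x^\top Hx$.*

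*Let $x^0\in\mathcal C$, and let $x^1,\dots,x^K\in\mathbb R^n$ satisfy $f(x^k)\le f(x^0)$. Suppose that step $k$ violates (1.2) for at most $s_k$ indices, where*

$$\sum_{k=0}^{K-1}(2s_k+1)\le n-1.$$

*Then*

$$\|x^K-x^0\|\le\delta\|x^0\|,\qquad f(x^K)\ge(1-\delta)f(x^0). \tag{5.1}$$

*In particular, let $\Omega=[0,1]^n$, so that $\bar x=0$ and all lower bounds are degenerate. If $x^0\in\mathcal C$ is sufficiently small, every sign restricted sequence satisfies (5.1) for all $K\le n-1$.*

*Proof.* For small $\varepsilon>0$ set

$$H=a_0a_0^\top+\sum_{j=1}^{n-1}\varepsilon^{j-n}a_ja_j^\top.$$

Then $\nabla f(x)=\sum_jc_j(x)a_j$, where $c_0(x)=a_0^\top x$ and $c_j(x)=\varepsilon^{j-n}a_j^\top x$ for $j\ge1$. Let

$$\mathcal C=\{x:\ |c_j(x)|<\varepsilon c_0(x),\ j=1,\dots,n-1\}.$$

By homogeneity we may assume $c_0(x^0)=1$. All constants in the $O$-terms below depend only on $n$.

The vector $b$ with $b_i=\binom ni$ satisfies $a_0^\top b=1$ and $a_j^\top b=0$ for $1\le j\le n-1$. Hence $x^0=b+O(\varepsilon)$, and $\mathcal C$ consists of positive vectors. Also $\|\nabla f(x^0)\|=O(1)$ and $f(x^0)=\frac12+O(\varepsilon)$.

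Put $z^k=x^k-x^0$ and $p_k=\sum_{h<k}(2s_h+1)$. We prove by induction that

$$\|z^k\|=O(\varepsilon^{n-p_k}),\qquad k=0,\dots,K. \tag{5.2}$$

This is clear for $k=0$. Suppose that it holds for some $k<K$, and write $q=p_{k+1}$ and $z=z^{k+1}$. Then

$$c_0(x^k)=1+O(\varepsilon),\qquad |c_j(x^k)|\le\varepsilon+O(\varepsilon^{j-p_k})=O(\varepsilon)\quad(j>p_k).$$

For small $\varepsilon$, Lemma 5.1 applies to $g=\nabla f(x^k)$ and $d=z-z^k$. It gives

$$\|z\|=O\Big(\|z^k\|+\max_{1\le j\le q}|a_j^\top z|\Big).$$

On the other hand, $f(x^{k+1})\le f(x^0)$ means

$$\tfrac12z^\top Hz\le-\nabla f(x^0)^\top z=O(\|z\|).$$

Thus $(a_j^\top z)^2=O(\varepsilon^{n-q}\|z\|)$ for $1\le j\le q$. Combining the estimates, we find

$$\|z\|=O\Big(\varepsilon^{n-q}+\sqrt{\varepsilon^{n-q}\|z\|}\Big),$$

which proves (5.2) for $k+1$. There are fewer than $n$ induction steps, so the constants still depend only on $n$.

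Since $p_K\le n-1$, we have $\|z^K\|=O(\varepsilon)$ and $f(x^K)\ge\frac12c_0(x^K)^2\ge\frac12-O(\varepsilon)$. A sufficiently small $\varepsilon$ gives (5.1).

Finally, for feasible $x$ near $0$ we have $x^\top Hx=\Phi(x)^\top x$, and hence $\|\Phi(x)\|\ge\lambda_{\min}(H)\|x\|$. By (3.1), $A(x)$ contains all indices once $\|x\|\le\min\{\lambda_{\min}(H),\varsigma\}$. For small $x^0$ this holds throughout the level set, so we may take all $s_k=0$. □

Thus no sign restricted method has, on this problem, a local estimate $\|x^K-\bar x\|=o(\|x^0-\bar x\|)$ with $K<n$. The matrix $H$ is very ill-conditioned and the cone is thin.

The theorem also applies when a method ignores (3.1) and gives arbitrary steps to $s$ variables of its choice in each iteration. It then needs at least $n/(2s+1)$ steps. This is sharp within a factor of two. In the proof of Theorem 4.1, jump from $x^k$ to the last $x^h$ with $|J(x^h)\setminus J(x^{k+1})|\le s$. By (4.1), at most $s$ indices violate (1.2). Unless the jump ends at $\bar x$, we have $|J(x^{h+1})|\ge|J(x^{k+1})|+s+1$. Hence $\lceil n/(s+1)\rceil$ jumps suffice.

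For AASN itself the slow convergence persists indefinitely. The rank condition below is generic when $|\bar F|\ge|\bar D|$. For a single degenerate variable, it says only that the Hessian couples this variable to some free variable.

**Theorem 5.3.** *Suppose that Assumption 1 holds at $\bar x$, that $\bar D\ne\emptyset$, and that $\nabla^2f(\bar x)_{\bar F\bar D}$ has full column rank. There are $r,c,C>0$ with the following property. Let $x^0\in\Omega$ satisfy*

$$x^0_{\bar S}=\bar x_{\bar S},\qquad0<\|x^0-\bar x\|\le r,\qquad\|x^0_{\bar D}-\bar x_{\bar D}\|\ge C\|x^0-\bar x\|^2.$$

*Then the iterates of AASN converge R-linearly to $\bar x$, and for every $k$,*

$$\|x^{k+1}-\bar x\|\ge c\,\frac{\|x^0_{\bar D}-\bar x_{\bar D}\|}{\|x^0-\bar x\|}\,\|x^k-\bar x\|>0.$$

*In particular, the convergence is neither Q-superlinear nor R-superlinear.*

*Proof.* Near $\bar x$, the variables in $\bar S$ stay at their bounds and contribute nothing to $\Phi$, so we delete them. Translate and reflect so that $\bar x=0$, $f(0)=0$, and the degenerate bounds read $x_{\bar D}\ge0$. Then $\nabla f(0)=0$, and $H=\nabla^2f(0)$ is positive definite. Write $F,D$ for $\bar F,\bar D$. Below, $x\neq 0$ is feasible and sufficiently small, and $x^+=x+\alpha d$ is the next iterate.

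*The linearized step.* Since $\Phi(x)^\top x=\nabla f(x)^\top x$, the norm $\|\Phi(x)\|$ lies between two positive multiples of $\|x\|$. Hence $A(x)=D$. The Newton step on $F$ is $O(\|x\|)$, so the bounds in (3.2) are inactive.

Let $W=\operatorname{diag}(H_{FF},I)$, with inner product $\langle x,y\rangle=x^\top Wy$ and norm $|\cdot|$. The matrix $G=I-W^{-1}H$ is self-adjoint for this inner product. Let $\Pi$ be the corresponding projection onto the cone $\{x:x_D\ge0\}$; it replaces $x_D$ by its positive part. Taylor expansion gives

$$x+d=\Pi(Gx+\xi),\qquad|\xi|\le C_1|x|^2. \tag{5.3}$$

Put $Tx=\Pi(Gx)$ and $\tau(x)=|Tx|/|x|$. We have $(Tx)_F=-H_{FF}^{-1}H_{FD}x_D$, so the rank condition gives $c_1>0$ with

$$\tau(x)\ge c_1\|x_D\|/|x|. \tag{5.4}$$

*Linear convergence.* The definition of $d$ gives

$$\nabla f(x)^\top d\le-d_F^\top Bd_F-\|d_D\|^2.$$

Since the gradient is Lipschitz continuous, the step lengths are bounded below by some $\alpha_0>0$. A fixed point of $T$ minimizes $x^\top Hx$ on the cone and therefore equals $0$. By homogeneity and (5.3), $|d|$ lies between two positive multiples of $|x|$.

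As $f(x)$ is comparable to $|x|^2$, (3.3) now reduces $f$ by a fixed factor in each step. For small $r$ the iterates remain in the neighborhood, converge R-linearly, and satisfy

$$\sum_{k\ge0}|x^k|\le C_2|x^0|. \tag{5.5}$$

*Unit steps.* If $\alpha=1$, then (5.3) gives

$$|x^+|/|x|\ge\tau(x)-C_1|x|. \tag{5.6}$$

We adapt the usual monotonicity argument for the symmetric power method. Projection onto a cone satisfies $|\Pi y|^2=\langle\Pi y,y\rangle$, and $\langle y,x\rangle\le\langle\Pi y,x\rangle$ for $x$ in the cone. Therefore

$$|x^+|^2=\langle Gx^+,x\rangle+\langle x^+,\xi\rangle\le|Tx^+|\,|x|+C_1|x|^2|x^+|.$$

If $x^+\ne0$, divide by $|x^+||x|$ and use (5.6) to obtain

$$\tau(x^+)\ge\tau(x)-2C_1|x|. \tag{5.7}$$

*Shortened steps.* By (5.3) and the boundedness of $\tau$,

$$f(x+d)-f(x)-\sigma\nabla f(x)^\top d=-(\tfrac12-\sigma)x^\top Hx+O\big((\tau(x)+|x|)|x|^2\big).$$

Hence there is $\theta>0$ such that the unit step is rejected only if $\tau(x)>\theta$. In that case

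$$\theta|x|<|Tx|\le C_3\|x_D\|+\|(x+d)_D\|+C_1|x|^2.$$

Also $\alpha_0\le\alpha\le\frac12$, and both $x_D$ and $(x+d)_D$ are nonnegative. It follows that

$$\|x_D^+\|\ge\alpha_0\max\{\|x_D\|,\|(x+d)_D\|\}\ge c_2|x|$$

for some $c_2>0$. Since $|x^+|=O(|x|)$, (5.4) gives $c_3>0$ with

$$|x^+|/|x|\ge c_3,\qquad\tau(x^+)\ge c_3. \tag{5.8}$$

*Conclusion.* Put $\nu=\min\{c_1,c_3\}\,\|x_D^0\|/|x^0|$, so that $\nu\le c_3$. For sufficiently large $C$, the hypothesis and (5.5) give $2C_1\sum_k|x^k|\le\nu/2$. Induction using (5.4) and (5.6)–(5.8) shows that, for all $k$,

$$x^k\ne0,\qquad\tau(x^k)\ge\nu-2C_1\sum_{j<k}|x^j|,\qquad|x^{k+1}|\ge\tfrac\nu2|x^k|.$$

The equivalence of the two norms completes the proof. □

## 6. Two examples

**Example 6.1.** Let $0<a<1$ and

$$f(x)=\tfrac12(x_1^2+x_2^2)-ax_1x_2,\qquad\Omega=[0,1]\times[-1,1].$$

All hypotheses of [16, Theorem 5.2] hold at $\bar x=0$. At $x=(s,s)$ with small $s>0$ we have $A(x)=\{1\}$ and $d=-(1-a)x$. The unit step is accepted because $1+a>2\sigma$. Hence

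$$x^k=a^k(s,s),$$

and the linear rate can be arbitrarily close to one.

This locates the gap in the proof in [16]. That proof infers from the correct identification of the active indices that the corresponding variables equal their bounds. Here the identification is correct at every iteration, but $x_1^k>0$ for all $k$.

**Example 6.2.** The level set condition in Theorem 5.2 cannot be omitted. Let $H$ be positive definite, $x^0\ge0$ small, and $I=\{i:(Hx^0)_i<0\}$. If $I$ is empty, the step to $0$ satisfies (1.2).

Otherwise there is $v>0$ with $H_{II}v>0$. If there were not, Ville's theorem of the alternative would give a nonzero $y\ge0$ with $H_{II}y\le0$, contradicting positive definiteness. Set the variables outside $I$ to zero, and raise $x_I$ to the least multiple of $v$ that dominates $x_I^0$. This step satisfies (1.2). Every positive variable now has a positive derivative, so a second step reaches $0$. The first step may increase $f$.

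## 7. Conclusions

We have determined what the sign rule of AASN costs when the steps are otherwise chosen in the best possible way within the level set. The worst case is exactly $n$ steps for strictly convex objectives and $2^{\Theta(n)}$ steps for quadratics, already with one negative eigenvalue. The convex worst case occurs arbitrarily near a degenerate solution, after the active set has been identified. A general one-step superlinear estimate from all nearby starting points therefore requires either leaving the level set or moving some identified variables against their own descent directions.

Two questions remain open. One is the base of the exponential for quadratics, which lies between $\sqrt2$ and $4$. The other is the best bound for convex problems in terms of the condition number alone.
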